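# Harmonic Sampling of Arbitrary Measures: Exact Flows up to Codimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic Sampling draws from a distribution on a compact manifold by running the heat flow backwards from a uniform seed. Katsman and Gilbert proved that this flow is exact and well-posed for smooth, strictly positive densities. We remove every assumption on the target and determine the dimension of the sets on which well-posedness can fail. For any probability measure on a closed $d$-dimensional manifold, the flow is exact, and all trajectories converge outside a set of seeds of Hausdorff dimension at most $d-1$. Outside such a set, the distance left to travel at heat time $\tau$ is $O(\sqrt{\tau\log(1/\tau)})$. Moreover, the sample almost surely determines its seed, unless it falls in an explicit set of dimension at most $d-1$. Both dimension bounds are attained on every closed manifold with $d\ge2$, and the rate cannot be improved. Consequently, harmonic flows transport one measure onto another under the hypothesis of McCann's theorem on monotone transport.

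## 1. Introduction

Many distributions on spheres and matrix groups have no smooth positive density. Hard constraints create regions of zero mass, conservation laws confine mass to submanifolds, and empirical distributions are atomic. All of these distributions still have harmonic coefficients.

Katsman & Gilbert (2026) use those coefficients to write down an ordinary differential equation (ODE) that carries the uniform distribution to the target. Their main theorem gives exactness, together with existence and uniqueness of trajectories on the closed time interval, when the density is smooth and positive. The resulting map is then invertible, as a normalizing flow should be.

For a general target the vector field can blow up at the final time. A trajectory may fail to converge, and distinct trajectories may merge. The best result we know for unrestricted targets is Euclidean: the terminal map exists as an $L^2$ limit (Chewi et al., 2026). This describes the map only up to an unspecified null set, and does not address invertibility.

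We show that both failures are confined to codimension one. A slowly converging trajectory must pass through regions of very low density. The seeds that do so form a set of tiny volume and moderate perimeter, and such sets admit efficient covers. Merging, in turn, forces the target to look flat in some direction at most scales, which limits its dimension.

Our contributions are as follows:

(i) For every probability measure, we prove exactness and convergence outside a set of dimension at most $d-1$. We also give a rate and a Hölder estimate with constants independent of the target (Theorem 1(a,b)).

(ii) We prove that the flow is almost surely invertible wherever the target has lower local dimension greater than $d-1$ (Theorem 1(c)). This gives transport from singular source distributions as well (Corollary 1).

(iii) We show that both dimension bounds and the rate are optimal (Theorem 2).

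## 2. Related Work

**Transport Along the Heat Flow** Reversing a diffusion to obtain a transport map is due to Kim & Milman (2012), following Otto & Villani (2000). The same dynamics is the probability flow ODE of Song et al. (2021). On manifolds, Fathi et al. (2024) and López-Rivera (2025) prove Lipschitz bounds for log-Lipschitz densities. Stéphanovitch (2024) obtains higher regularity for perturbations of a Gaussian. Our regularity conclusions are weaker than theirs, but hold for all targets.

**The Terminal Time** In Euclidean space, Wan et al. (2024) prove terminal convergence under geometric assumptions that allow data on submanifolds. Cont (2026) shows that the probability flow need not define a regular Lagrangian flow up to that time. Closest to us, Chewi et al. (2026, Lemma 2.3) construct the Kim–Milman map in $L^2$ for every target with finite second moment. Their Fisher information bound also gives finite length for almost every trajectory, and we claim no novelty for almost-everywhere convergence itself.

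**Optimal Transport** A convex function is differentiable outside a set of dimension at most $d-1$. McCann (1995), extending Brenier (1991), proved that a source vanishing on all such sets is carried to any target by the gradient of a convex function. Our results are counterparts of these two facts. The proofs are different, since heat flow maps are generally not optimal (Tanana, 2017).

**Tools** Our covering argument is the standard proof of the boxing inequality of Gustin (1960). Our pointwise heat estimates are of the kind introduced by Li & Yau (1986) and Hamilton (1993). The connection between dimension, entropy growth and Bochner's formula appears in Guionnet & Shlyakhtenko (2007). Our divergent example uses the classical observation that gradient trajectories can wander along a continuum of critical points (Palis & de Melo, 1982).

## 3. Background

### 3.1. Riemannian Geometry and Small Sets

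Let $\mathcal M$ be a smooth, connected, closed Riemannian manifold of dimension $d$ and volume $V$. Write $\mu$ for its uniform distribution and $r_0$ for half its injectivity radius. Let $h_n$ be an orthonormal eigenbasis of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Integrals are against volume unless another measure is shown. Constants $c,C>0$ depend only on $\mathcal M$ unless stated otherwise.

The Hausdorff content $\mathcal H^s_\infty(E)$ is the infimum of $\sum r_i^s$ over countable covers of $E$ by balls of radii $r_i$. It vanishes exactly when $\mathcal H^s(E)=0$. For a gauge $\omega$, the Hausdorff measure $\mathcal H^\omega$ uses the sums $\sum\omega(r_i)$ over arbitrarily fine covers.

### 3.2. The Heat Kernel

Let $p_\tau(y,z)$ be the kernel of $e^{\tau\Delta}$. Put $r=\operatorname{dist}(y,z)$ and $R=1+r/\sqrt\tau$. We use three known estimates for $0<\tau\le1$, with derivatives taken in $y$.

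First (Li & Yau, 1986; Hsu, 2002, Theorem 5.3.4),

$$c\tau^{-d/2}e^{-r^2/4\tau}\le p_\tau\le C\min\{\tau^{-d/2}e^{-r^2/5\tau},\ \tau^{-d}e^{-r^2/4\tau}\}.\tag{1}$$

Second (Stroock & Turetsky, 1998; Hsu, 1999),

$$|\nabla^j\log p_\tau|\le C\tau^{-j/2}R^j,\qquad j=1,2,3.\tag{2}$$

Third, for $r\le r_0$, Theorem 1.1 of Ludewig (2019) and the lower bound in (1) give

$$\log p_\tau=-\frac{r^2}{4\tau}-\frac d2\log(4\pi\tau)+E_\tau,\qquad |E_\tau|\le C(\tau+r),\quad|\nabla E_\tau|+|\nabla^2E_\tau|\le C.\tag{3}$$

## 4. Methodology: Exact Sampling Without a Density

### 4.1. The Harmonic Flow of a Measure

Let $\nu$ be any Borel probability measure on $\mathcal M$, and set $a_n=\int h_n\,d\nu$. For $\tau>0$ its heat flow

$$\rho(y,\tau)=\frac1V+\sum_{n\ge1}a_ne^{-\lambda_n\tau}h_n(y)=\int p_\tau(y,z)\,d\nu(z)$$

is smooth and positive. With $t=e^{-\lambda_1\tau/2}$ and $\rho_t=\rho(\cdot,\tau)$, the ODE of Katsman & Gilbert (2026) is

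$$\frac{dx(t)}{dt}=\frac{2}{\lambda_1t}\nabla\log\rho_t(x(t)),\qquad x(0)=x.\tag{4}$$

We call $x$ the *seed* and index its trajectory by heat time, writing $X_\tau x=x(t)$. Thus $\partial_\tau X_\tau x=-\nabla\log\rho(X_\tau x,\tau)$, and the terminal time $t=1$ corresponds to $\tau=0$.

**Lemma 1** (Before the Terminal Time)**.** *Equation (4) has a unique solution on $[0,1)$ from every seed. Each $X_\tau$ is a diffeomorphism carrying $\mu$ to the density $\rho(\cdot,\tau)$. There is $\kappa=\kappa(\mathcal M)>0$ such that, with $S_\tau=X_\tau^{-1}$,*

$$\nabla^2\log\rho\ge-\frac\kappa\tau I,\qquad\|DS_\tau\|\le C\tau^{-\kappa}\qquad(0<\tau\le1).\tag{5}$$

*On round spheres, flat tori and compact Lie groups with bi-invariant metrics, one can take $\kappa=1/2$.*

*Proof.* See Appendix A.1.

### 4.2. Seeds That Reach Low Density

Define

$$g(x,\tau)=\log\det DX_\tau(x)=-\log\big(V\rho(X_\tau x,\tau)\big),\qquad\gamma=1+\kappa(d-1).$$

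**Lemma 2** (Covering)**.** *There is $\Lambda_0=\Lambda_0(\mathcal M)$ such that, for $\Lambda\ge\Lambda_0$ and $\tau\le1$, the set $\{g(\cdot,\tau)>2\Lambda\}$ is covered by countably many balls whose radii satisfy*

$$\sum_i r_i^{d-1}\le C\tau^{-\gamma}/\Lambda,\qquad\sum_i r_i^d\le Ce^{-\Lambda}.$$

*Proof.* See Appendix A.2.

### 4.3. Exact Sampling at the Terminal Time

The length that a trajectory has left to travel is

$$\ell(x,\tau)=\int_0^\tau|\nabla\log\rho(X_ux,u)|\,du.$$

Our two exceptional sets are

$$Z=\{x:\ell(x,1)=\infty\},\qquad N=\Big\{y:\liminf_{r\to0}\frac{\log\nu(B(y,r))}{\log r}\le d-1\Big\}.$$

For $x\notin Z$ the sample $Tx=\lim_{\tau\to0}X_\tau x$ exists.

**Theorem 1** (Harmonic Sampling of Arbitrary Measures)**.** *Let $\nu$ be any Borel probability measure on $\mathcal M$.*

*(a) **Exactness.** We have $\dim_HZ\le d-1$ and $T_\#\mu=\nu$. More precisely, $\mathcal H^\omega(Z)=0$ for*

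$$\omega(r)=r^{d-1}(\log(1/r))^{-\beta},\qquad\beta>\kappa(d-1).$$

*(b) **Rate and regularity.** Let $d-1<s<d$. There are $C,\alpha>0$, depending only on $\mathcal M$ and $s$, with the following property. For every $\varepsilon\in(0,1]$ there is a compact set $A$ with $\mathcal H^s_\infty(\mathcal M\setminus A)\le C\varepsilon$ such that, for $x,x'\in A$ and $\tau\le1$,*

$$\ell(x,\tau)\le C\sqrt{\tau\log\frac2{\varepsilon\tau}},\qquad\operatorname{dist}(Tx,Tx')\le C\varepsilon^{-1/2}\operatorname{dist}(x,x')^\alpha.$$

*In particular, $\ell(x,\tau)=O(\sqrt{\tau\log(1/\tau)})$ as $\tau\to0$ for every $x$ outside a set of dimension at most $d-1$.*

*(c) **Invertibility.** We have $\dim_HN\le d-1$. There is a Borel map $S:\mathcal M\to\mathcal M$ such that $S(Tx)=x$ for $\mu$-almost every $x$ with $Tx\notin N$.*

*Proof.* See Appendices A.3 and A.4.

For a smooth positive density, both $Z$ and $N$ are empty.

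### 4.4. Optimality

**Theorem 2** (Sharpness)**.**

*(a) On every $\mathcal M$ with $d\ge2$ there is a smooth nonnegative density for which the seeds with nonconvergent trajectories contain a compact set of positive $\mathcal H^{d-1}$ measure.*

*(b) Suppose $\nu$ is carried by $\{n=0\}$, where $n:\mathcal M\to\mathbb R$ is smooth and $|\nabla n|=1$ on $\{n=0\}$. Then $\xi(x)=\lim_{\tau\to0}n(X_\tau x)/\sqrt\tau$ exists almost everywhere, and $(T,\xi)_\#\mu=\nu\otimes\mathcal N(0,2)$.*

*(c) On the flat torus $\mathbb R^d/\mathbb Z^d$ there is a target for which*

$$\limsup_{\tau\to0}\frac{\operatorname{dist}(X_\tau x,Tx)}{\sqrt{\tau\log(1/\tau)}}>0$$

*on a set of seeds of dimension at least $d-2/3$.*

*Proof.* See Appendix B.2.

In (b), the seed contains a Gaussian coordinate independent of the sample. It therefore cannot be recovered on any set of samples of positive mass. Taking surface measure on a small geodesic sphere shows that the dimension in Theorem 1(c) cannot be lowered.

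## 5. Examples

These examples follow from the theorems and involve no numerical experiments.

### 5.1. Hyperspheres

For every target on $S^2$, the divergent seeds are null for the gauge $r(\log(1/r))^{-\beta}$ whenever $\beta>1/2$. For some smooth targets they have positive length.

### 5.2. Conjugation-Invariant Targets on $SU(2)$

A conjugation-invariant measure on $SU(2)\cong S^3$ is determined by the law of its eigenvalue angle. If the angle is fixed in $(0,\pi)$, the target lives on a two-sphere, and Theorem 2(b) shows that the flow is not invertible.

Suppose instead that the angle has the middle-thirds Cantor distribution on $[\pi/4,3\pi/4]$. The target is still singular, but $\nu(B(y,r))\le Cr^{2+\log2/\log3}$. Hence $N$ is empty and the flow is almost surely invertible.

## 6. Conclusion and Future Work

Harmonic Sampling is exact for every probability measure on a closed manifold. Divergence is confined to a set of seeds of dimension at most $d-1$. Up to null sets, merging is confined to a set of samples obeying the same bound. Neither bound can be lowered.

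**Future Work.** We do not know whether the logarithm in Theorem 1(a) is needed. We also do not characterize invertibility among targets that charge $N$. Our proof suggests that the answer involves a square function measuring flatness across scales.

## Impact Statement

This is a mathematical study of an existing sampler, and we foresee no direct societal risk from it.

# Appendix

## A. Proofs for Exact Sampling

### A.1. Heat Estimates and Proof of Lemma 1

For $\tau\le1$, let $\mathbb E$ denote expectation under the posterior

$$\Pi_{y,\tau}(dz)=p_\tau(y,z)\,\nu(dz)/\rho(y,\tau).$$

Differentiating under the integral gives

$$\nabla\log\rho=\mathbb E\nabla\log p_\tau,\qquad\nabla^2\log\rho=\mathbb E\nabla^2\log p_\tau+\operatorname{Cov}(\nabla\log p_\tau).\tag{6}$$

Differentiating once more, and using (2) and Hölder's inequality, gives

$$|\nabla^j\log\rho|\le C\tau^{-j/2}\,\mathbb ER^j,\qquad j=1,2,3.\tag{7}$$

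We control these moments in two ways.

**A pointwise bound.** Set $f=\log(C_0\tau^{-d/2}/\rho)$. By (1), we can choose $C_0$ so that $1\le f\le C/\tau$ and $\mathbb Ee^{r^2/5\tau}\le e^f$. Then $\Pi_{y,\tau}(r^2/5\tau>f+u)\le e^{-u}$ for $u\ge0$. Consequently,

$$\mathbb ER^4\le Cf^2,\qquad|\nabla\log\rho|\le C\sqrt{f/\tau}\le C/\tau.\tag{8}$$

**An integrated bound.** Set $W(y,\tau)=\mathbb Ee^{C_1R}\ge1$, for a large fixed $C_1$. By Fubini's theorem and (1),

$$\int W\rho\le C.\tag{9}$$

If $\operatorname{dist}(y,y')\le\sqrt\tau$, then $R(y',z)\le2R(y,z)$, and (2) gives $|\log p_\tau(y',z)-\log p_\tau(y,z)|\le C_2R(y,z)$. The third posterior moment of $R$ at $y'$ is therefore at most

$$8\,\mathbb E[R^3e^{C_2R}]\big/\mathbb E[e^{-C_2R}]\le CW(y,\tau)^2,$$

by Jensen's inequality, provided $C_1\ge C_2+1$. Writing $H=-2\tau\nabla^2\log\rho$, we obtain from (7)

$$|\nabla H|\le CW(y,\tau)^2/\sqrt\tau\quad\text{on }B(y,\sqrt\tau).\tag{10}$$

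**The Hessian.** For $r\le r_0$ we have $\nabla^2(r^2/2)=I+O(r^2)$, so (3) gives $|2\tau\nabla^2\log p_\tau+I|\le C\tau R^2$. For $r>r_0$, (2) bounds the same quantity by $CR^2\le C\tau R^4$. With $Q=2\tau\operatorname{Cov}(\nabla\log p_\tau)\ge0$, equation (6) gives

$$|I-H-Q|\le C\tau\,\mathbb ER^4\le C\tau\min\{f^2,W\}.\tag{11}$$

*Proof of Lemma 1.* For $\tau\ge1$, the spectral expansion gives $\|\rho-1/V\|_{C^k}\le C_ke^{-\lambda_1\tau}$, and the maximum principle gives $\rho\ge c$. The field in (4) is therefore $O(t)$ in every spatial $C^k$ norm as $t\to0$. Extended by zero at $t=0$, it generates a unique flow of diffeomorphisms on $[0,1)$, with $\|DS_1\|\le C$. Since $\partial_\tau\rho=\nabla\cdot(\rho\nabla\log\rho)$, this flow has the stated marginals.

For the Hessian bound, fix $\theta\in(0,1)$ with $r_0^2/(5\theta)\ge1+\operatorname{diam}(\mathcal M)^2/4$. Regard $\rho(\cdot,\tau)$ as the heat flow of $\rho(\cdot,(1-\theta)\tau)$ for time $\theta\tau$. By (1), the corresponding posterior gives mass at most $Ce^{-1/\tau}$ to $\{r>r_0\}$. On that set $\nabla^2\log p_{\theta\tau}\ge-C\tau^{-2}I$ by (2). Elsewhere $\nabla^2\log p_{\theta\tau}\ge-C\tau^{-1}I$ by (3). Equation (6) now gives the first bound in (5).

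A variation field $J$ along a trajectory thus satisfies $\partial_\tau|J|\le\kappa|J|/\tau$. Integrating from $\tau$ to $1$ gives the second bound.

Finally, Hamilton (1993) proved $\nabla^2\log\rho\ge-I/(2\tau)$ for positive heat solutions on closed manifolds with nonnegative sectional curvature and parallel Ricci tensor. This covers the listed spaces. □

### A.2. Proof of Lemma 2

Fix $\tau$. Since $X_\tau$ is a diffeomorphism, $\int e^g=V$. Every invertible $d\times d$ matrix satisfies $\|P\|\le|\det P|\,\|P^{-1}\|^{d-1}$. Hence (5) gives

$$\|DX_\tau\|\le C\tau^{-\kappa(d-1)}e^g.\tag{12}$$

Combining this with (8),

$$\int|\nabla g|\le\frac C\tau\int\|DX_\tau\|\le C\tau^{-\gamma}.$$

By the coarea formula and Sard's theorem, there is a regular value $\eta\in(\Lambda,2\Lambda)$ for which the open set $O=\{g>\eta\}$ satisfies

$$\mathcal H^{d-1}(\partial O)\le C\tau^{-\gamma}/\Lambda,\qquad\operatorname{vol}(O)\le Ve^{-\Lambda}.$$

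Choose $\Lambda_0$ so that $Ve^{-\Lambda_0}$ is less than half the volume of every ball of radius $r_0$. By continuity, each $x\in O$ is the center of a ball $B$ of radius $r<r_0$ in which $O$ occupies exactly half the volume. These balls are uniformly bi-Lipschitz to Euclidean balls. The relative isoperimetric inequality and the volume condition give

$$r^{d-1}\le C\mathcal H^{d-1}(\partial O\cap B),\qquad r^d\le C\operatorname{vol}(O\cap B).$$

Vitali's lemma provides a disjoint subfamily whose fivefold dilates cover $O$. Summing over this subfamily proves the claim. □

### A.3. Proof of Theorem 1(a,b)

Put $\tau_j=2^{-j}$. Along a trajectory, the heat equation and (5) give

$$\partial_\tau g=-\Delta\log\rho\le\kappa d/\tau.$$

Therefore, for $\tau_j\le\tau\le\min\{2\tau_j,1\}$,

$$g(x,\tau)\le g(x,\tau_j)+C,\qquad f(X_\tau x,\tau)\le g(x,\tau_j)+C\log(2/\tau).\tag{13}$$

**Part (a).** Choose $\delta\in(0,1)$ with $(1-\delta)(1+\beta)>\gamma$, and put $\Lambda_j=\tau_j^{-1+\delta}$.

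Suppose $g(x,\tau_j)\le2\Lambda_j$ for all large $j$. Then (8) and (13) bound the speed of the trajectory by $O(\tau^{-1+\delta/2})$, which is integrable. Thus every $x\in Z$ lies in $\{g(\cdot,\tau_j)>2\Lambda_j\}$ for infinitely many $j$.

For large $j$, Lemma 2 covers this set by balls of radii at most $Ce^{-\Lambda_j/d}$. Hence

$$\sum_i\omega(r_i)\le C_\beta\,\tau_j^{-\gamma}\Lambda_j^{-1-\beta}.$$

The right side is summable in $j$, so $\mathcal H^\omega(Z)=0$. In particular $\dim_HZ\le d-1$ and $\mu(Z)=0$. Since $X_\tau\to T$ almost everywhere and $\rho(\cdot,\tau)\to\nu$ weakly, $T_\#\mu=\nu$.

**Part (b).** Constants may now depend on $s$. Choose $K$ with $K\log2\ge\Lambda_0$ and $K(s-d+1)\ge\gamma+1$. Define

$$A=\Big\{x:g(x,\tau_j)\le2K\log\frac2{\varepsilon\tau_j}\text{ for all }j\ge0\Big\}.$$

This set is compact. Hölder's inequality gives $\sum r_i^s\le(\sum r_i^{d-1})^{d-s}(\sum r_i^d)^{s-d+1}$. Applying Lemma 2 at each $\tau_j$, we find

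$$\mathcal H^s_\infty(\mathcal M\setminus A)\le C\sum_j\tau_j^{-\gamma}(\varepsilon\tau_j)^{\gamma+1}\le C\varepsilon.$$

For $x\in A$, (13) gives $f(X_\tau x,\tau)\le C\log(2/(\varepsilon\tau))$. Integrating (8) yields the bound on $\ell$. Since $\varepsilon$ and $s$ are arbitrary, the last assertion of (b) follows.

It remains to prove the Hölder estimate. Let $x\in A$ and $\tau\le1$. By (8), $\log\rho$ varies by at most $C$ on $B(X_\tau x,\tau)$. By (12) and (13), every seed mapped into this ball satisfies

$$\|DX_\tau\|\le C_3(\varepsilon\tau)^{-m},\qquad m=2K+\gamma.$$

A geodesic from $x$ of length less than $\tau(\varepsilon\tau)^m/C_3$ is therefore mapped entirely into the ball.

Given $x'\in A$ distinct from $x$, define $\tau$ by $(\varepsilon\tau)^{m+1}=2C_3\operatorname{dist}(x,x')$. If $\tau\le1$, then

$$\operatorname{dist}(Tx,Tx')\le\tau+\ell(x,\tau)+\ell(x',\tau)\le C\varepsilon^{-1/2}(\varepsilon\tau)^{1/4}.$$

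If $\tau>1$, the final bound holds because $\mathcal M$ has finite diameter. This proves (b) with $\alpha=1/(4m+4)$. □

### A.4. Proof of Theorem 1(c)

For $s>d-1$, each point of $N$ is the center of arbitrarily small balls with $\nu(B(y,r))\ge r^s$. Vitali's lemma gives $\mathcal H^s(N)<\infty$. Hence $\dim_HN\le d-1$.

Disintegrate $\mu=\int\mu_y\,d\nu(y)$ along $T$. Let $G$ be the Borel set of $y$ for which $\mu_y$ is not a point mass. Off $G$, define $S(y)$ to be the location of that point mass, and let $S$ be constant on $G$. It suffices to prove $\nu(G\setminus N)=0$.

We use the notation

$$b(y,\tau)=\min\{1,(1-\lambda_{\max}H(y,\tau))_+\},\qquad\langle\phi\rangle_\epsilon=\frac1{\log(1/\epsilon)}\int_\epsilon^1\phi(\tau)\frac{d\tau}\tau.$$

By (11), small $b$ means that the posterior has little variance in some direction.

**Step 1: Merging forces flatness.** We claim that

$$\Big\langle\int_{T^{-1}G}b(X_\tau x,\tau)\,d\mu(x)\Big\rangle_\epsilon\longrightarrow0\qquad(\epsilon\to0).\tag{14}$$

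Draw $y\sim\nu$, and then draw $x,x'$ independently from $\mu_y$. Both seeds have law $\mu$, and $Tx=Tx'$ almost surely. Put

$$D(\tau)=\operatorname{dist}(X_\tau x,X_\tau x')/\sqrt\tau.$$

Equations (7) and (9) give $\int\ell(x,\tau)\,d\mu\le C\sqrt\tau$. Thus $D(\tau)$ has bounded expectation, and Fatou's lemma gives $\liminf_{\tau\to0}D(\tau)<\infty$ almost surely.

By Appendix A.3, almost surely $f=O(\log(1/\tau))$ along both trajectories, and $D=O(\sqrt{\log(1/\tau)})$. Since $|\nabla\sqrt f|\le C/\sqrt\tau$ by (8), we also have $f=O(\log(1/\tau))$ on the short geodesic joining the two positions.

Fix such a pair with $x\ne x'$, so that $D>0$. Let $e$ be the unit tangent of this geodesic, and let a bar denote the average along it. For small $\tau$, the first variation of length gives

$$-2\tau\frac d{d\tau}\log D=\overline{1-H(e,e)}\ge\bar b-O(\tau\log^2(1/\tau)).\tag{15}$$

For the inequality, use $1-H(e,e)\ge b$ where $\lambda_{\max}H\le1$. Elsewhere $b=0$, and (11) applies because $Q\ge0$.

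The error in (15) is integrable against $d\tau/\tau$. For small $\tau<\tau'$ we therefore have

$$2\log D(\tau)\ge2\log D(\tau')+\int_\tau^{\tau'}\bar b\,\frac{du}u-O(1).$$

Let $\tau\to0$ along a sequence on which $D$ is bounded. It follows that $D$ is bounded near zero and that $\int_0\bar b\,d\tau/\tau<\infty$.

Now evaluate $b$ and $W$ at the endpoint $(X_\tau x,\tau)$. By (10), the function $b(\cdot,\tau)$ keeps at least half its endpoint value within distance $cb\sqrt\tau/W^2$. Hence

$$\bar b\ge\frac{c\,b^2}{W^2(1+D)},$$

and so

$$\int_0^1(b/W)^2(X_\tau x,\tau)\,\frac{d\tau}\tau<\infty.\tag{16}$$

Condition (16) involves only $x$. For $y\in G$ and any $x$, the event $x'\ne x$ has positive $\mu_y$-probability. Thus (16) holds for almost every $x\in T^{-1}G$.

Since $0\le b/W\le1$, Cauchy–Schwarz and dominated convergence give (14) with $b/W$ in place of $b$. For any $L>0$ we have $b\le L\,b/W+W/L$. By (9), the limit superior in (14) is at most $C/L$. Letting $L\to\infty$ proves (14).

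**Step 2: Flatness passes to a piece of the target.** Suppose $\nu(G\setminus N)>0$. Then there are $s\in(d-1,d)$, a constant $C'$, and a Borel set $G'\subset G$ of mass $m'>0$ such that $\nu(B(y,r))\le C'r^s$ for all $y\in G'$ and $r>0$.

The measure $\nu'=\nu|_{G'}$ satisfies this bound at every center, with constant $2^sC'$. Let $\rho',\Pi',H',Q',b'$ be the corresponding objects for $\nu'$. Summing (1) over dyadic annuli gives

$$\sup_y\rho'(y,\tau)=O(\tau^{(s-d)/2}).\tag{17}$$

Set $q=\rho'/\rho$ and $\chi=\mathbf 1_{G'}\circ T\circ S_\tau$. For continuous $\phi$,

$$\int|\chi-\phi|\rho=\int|\mathbf 1_{G'}(Tx)-\phi(X_\tau x)|\,d\mu(x),$$

$$\int|q-\phi|\rho\le\iint|\mathbf 1_{G'}(z)-\phi(y)|\,p_\tau(y,z)\,dy\,d\nu(z).$$

Both right sides tend to $\|\mathbf 1_{G'}-\phi\|_{L^1(\nu)}$ as $\tau\to0$. Continuous functions are dense in $L^1(\nu)$, so $\int|q-\chi|\rho\to0$.

Where $q\ge1/2$ we have $\Pi'\le2\Pi$. Hence $Q'\le2Q$ and $\mathbb E'R^4\le2\mathbb ER^4$. Applying the first inequality of (11) to both measures gives $I-H'\le2(I-H)+C\tau WI$. Thus $b'\le2b+C\tau W$ there.

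Where $q<1/2$ we have $q\le|q-\chi|$, since $\chi\in\{0,1\}$. Combining the two regions and using (9),

$$\int b'\rho'\le2\int b\chi\rho+3\int|q-\chi|\rho+C\tau.$$

The integral $\int b\chi\rho$ is at most the integral in (14). Consequently,

$$\Big\langle\int b'\rho'\Big\rangle_\epsilon\longrightarrow0.\tag{18}$$

**Step 3: Flatness forces entropy growth.** Define

$$\mathcal E(\tau)=\int\rho'\log\rho',\qquad\mathcal I(\tau)=2\tau\int|\nabla\log\rho'|^2\rho'.$$

Equations (1), (2) and (6) give $0\le\mathcal I\le C$. The heat equation and Bochner's formula give

$$\tau\,\partial_\tau\mathcal E=-\tfrac12\mathcal I,$$

$$\tau\,\partial_\tau\mathcal I=\mathcal I-\int|H'|^2\rho'-4\tau^2\int\operatorname{Ric}(\nabla\log\rho',\nabla\log\rho')\rho',$$

where $|H'|$ is the Hilbert–Schmidt norm. The Ricci term is $O(\tau)$, and $|H'|^2\ge(1-b')^2\ge1-2b'$. Average the second identity, using (18) and the boundedness of $\mathcal I$. This gives $\langle\mathcal I\rangle_\epsilon\ge m'-o(1)$. The first identity then yields

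$$\mathcal E(\epsilon)\ge\big(m'/2-o(1)\big)\log(1/\epsilon).$$

However, (17) gives

$$\mathcal E(\epsilon)\le\frac{m'(d-s)}2\log(1/\epsilon)+O(1).$$

Since $d-s<1$, these bounds contradict each other. Hence $\nu(G\setminus N)=0$. □

## B. Extended Theory and Optimality

### B.1. Singular Source Distributions

The following extends Theorem 2 of Katsman & Gilbert (2026), which requires both distributions to have smooth positive densities. Superscripts indicate the target used to build a map.

**Corollary 1** (Harmonic Transport)**.** *Let $\sigma$ and $\nu$ be Borel probability measures on $\mathcal M$. Suppose $\sigma$ vanishes on every Borel set of Hausdorff dimension at most $d-1$. Then $T^\nu\circ S^\sigma$ carries $\sigma$ to $\nu$. Moreover, if $Y\sim\sigma$ and $Y_\tau\sim p_\tau(\cdot,Y)$, then $S^\sigma_\tau(Y_\tau)\to S^\sigma(Y)$ in probability as $\tau\to0$.*

*Proof.* By Theorem 1(c), $S^\sigma T^\sigma x=x$ for $\mu$-almost every $x$. Hence $S^\sigma_\#\sigma=\mu$, and the first claim follows from Theorem 1(a).

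For the second claim, $x_\tau=S^\sigma_\tau(Y_\tau)$ is uniform. Thus $Y'_\tau=T^\sigma x_\tau$ has law $\sigma$, and $x_\tau=S^\sigma(Y'_\tau)$ almost surely. Also,

$$\operatorname{dist}(Y'_\tau,Y)\le\ell(x_\tau,\tau)+\operatorname{dist}(Y_\tau,Y)\longrightarrow0$$

in probability. By Lusin's theorem, $S^\sigma$ is uniformly continuous on compact sets of $\sigma$-measure arbitrarily close to one. Since $Y$ and $Y'_\tau$ both have law $\sigma$, the claim follows. □

### B.2. Proof of Theorem 2

We first describe the drift away from the support. The drift is unchanged when the target is multiplied by a positive constant, so we need not normalize.

**Lemma 3** (Drift Off the Support)**.** *Suppose that, near a compact set $\mathcal K$, the distance to $\operatorname{supp}\nu$ is the minimum of finitely many smooth positive functions $u_i$. Let $\zeta$ be a smooth vector field with $\langle\nabla u_i,\zeta\rangle>0$ on $\mathcal K$ for every $i$. Then there is $c_*>0$ such that $\langle-\tau\nabla\log\rho,\zeta\rangle>c_*$ on $\mathcal K$ for all small $\tau$.*

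*Proof.* Balls of any fixed radius centered on the support have masses bounded below, by compactness. Thus (1) shows that $F_\tau=-\tau\log\rho$ converges uniformly to $F=\operatorname{dist}(\cdot,\operatorname{supp}\nu)^2/4$.

The hypothesis gives $c_*>0$ such that $F(\exp_y(h\zeta))-F(y)\ge4c_*h$ for all $y\in\mathcal K$ and all small $h>0$. By (5), $\nabla^2F_\tau\le\kappa I$, so

$$h\langle\nabla F_\tau(y),\zeta\rangle\ge F_\tau(\exp_y(h\zeta))-F_\tau(y)-\tfrac12\kappa h^2|\zeta|^2.$$

Fix $h$ small enough that the last term has size at most $c_*h$. Then take $\tau$ small enough that $\|F_\tau-F\|_\infty<c_*h$. □

**Part (a).** The target will vanish on a spherical shell. The inner boundary of the shell will appear to shift in alternating directions as $\tau$ decreases.

*Geometry.* Fix $o\in\mathcal M$ and $0<a<r_0/10$. Put $\varrho=\operatorname{dist}(o,\cdot)$ and $\mathcal K=\{3a\le\varrho\le5a\}$. Choose orthonormal $e_0,e_1\in T_o\mathcal M$, and let $L_i=\exp_o([-8a,8a]e_i)$.

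These segments meet only at $o$. For small $\eta>0$, every point of $\mathcal K$ therefore has a relative neighborhood contained in one of the compact sets

$$\mathcal K_i=\{y\in\mathcal K:\operatorname{dist}(y,L_i)\ge\eta\},\qquad i=0,1.$$

Below, the indices on $e_i$, $L_i$ and $\mathcal K_i$ are read modulo two. For $k\ge1$, set

$$\delta_k=4^{-k}a,\qquad o_k=\exp_o(\delta_ke_k),\qquad B_k=B(o_k,2a-2\delta_k).$$

The triangle inequality shows that the balls $B_k$ increase to $B(o,2a)$. Choose smooth functions $\phi_k\ge0$ with $\{\phi_0>0\}=\{\varrho>6a\}$ and $\{\phi_k>0\}=B_k$ for $k\ge1$. For positive weights to be chosen, let $\nu_k$ have density $\phi_0+\sum_{j=1}^kw_j\phi_j$.

Near $\mathcal K$, the distance to $\operatorname{supp}\nu_k$ is $\min\{u,v_k\}$, where

$$u=6a-\varrho,\qquad v_k=\operatorname{dist}(o_k,\cdot)-2a+2\delta_k.$$

For $\psi_k=u+v_k$,

$$\langle\nabla u,\nabla\psi_k\rangle=\langle\nabla v_k,\nabla\psi_k\rangle=1-\langle\nabla\varrho,\nabla\operatorname{dist}(o_k,\cdot)\rangle.$$

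This vanishes only if the minimizing geodesics to $o$ and $o_k$ start in the same direction. That forces the point to lie on $L_k$. Lemma 3 therefore gives $c_k>0$ such that the heat flow of $\nu_k$ satisfies

$$\langle-\tau\nabla\log\rho,\nabla\psi_k\rangle>c_k\quad\text{on }\mathcal K_k\tag{19}$$

for all small $\tau$.

*Weights.* We proceed inductively. Once $w_k$ is fixed, choose an interval $[\tau_k^-,\tau_k^+]\subset(0,1/k)$ on which (19) holds, with

$$c_k\log(\tau_k^+/\tau_k^-)>\operatorname{osc}_{\mathcal K}\psi_k.$$

Choose $w_{k+1}\le2^{-k}/\|\phi_{k+1}\|_{C^{k+1}}$ so small that the first $k$ inequalities (19) remain true for $\nu_{k+1}$ on their intervals. This is possible because they are strict inequalities on compact sets of positive times.

The densities converge in $C^\infty$. Let $\nu$ be the normalized limit. Its heat flow satisfies each inequality (19), with $\ge$, on the corresponding interval.

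While a trajectory lies in $\mathcal K_k$ during this interval, $\tau\,\partial_\tau\psi_k(X_\tau x)\ge c_k$. It therefore cannot stay in $\mathcal K_k$ for the whole interval. A convergent trajectory that stayed in $\mathcal K$ would eventually stay in $\mathcal K_0$ or in $\mathcal K_1$. Hence no trajectory that stays in $\mathcal K$ for all small $\tau$ can converge.

*Separation.* The support of $\nu$ is $\{\varrho\le2a\}\cup\{\varrho\ge6a\}$. Apply Lemma 3 on $\{\varrho=3a\}$ with $\zeta=\nabla\varrho$, and on $\{\varrho=5a\}$ with $\zeta=-\nabla\varrho$. We obtain $\tau_*>0$ such that, as $\tau$ decreases below $\tau_*$, no trajectory can leave $\{\varrho<3a\}$ or $\{\varrho>5a\}$. The sets

$$\bigcup_{\tau<\tau_*}S_\tau(\{\varrho<3a\}),\qquad\bigcup_{\tau<\tau_*}S_\tau(\{\varrho>5a\})$$

are thus disjoint, as well as open and nonempty.

Let $Z_0$ be the complement of their union. Trajectories from $Z_0$ stay in $\mathcal K$ for $\tau<\tau_*$, so none converges. The compact set $Z_0$ disconnects $\mathcal M$. A closed $\mathcal H^{d-1}$-null set cannot disconnect a connected manifold: in a convex chart, almost every ray from a point outside the set avoids it. Hence $\mathcal H^{d-1}(Z_0)>0$.

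**Part (b).** Suppose $n(z)=0$ and $r\le r_0$. Taylor's formula gives

$$\langle\nabla n(y),\exp_y^{-1}z\rangle=-n(y)+O(r^2),$$

and (3) gives $2\tau\nabla\log p_\tau=\exp_y^{-1}z+O(\tau)$. Thus

$$|2\tau\langle\nabla n,\nabla\log p_\tau\rangle+n(y)|\le C\tau R^2,$$

with $C$ depending also on $n$. By (2), this bound holds for $r>r_0$ too. Taking posterior expectations,

$$\Big|\partial_\tau\frac{n(X_\tau x)}{\sqrt\tau}\Big|\le\frac{C\,W(X_\tau x,\tau)}{\sqrt\tau}.$$

By (9), the right side is integrable in $(x,\tau)$ over $\mathcal M\times(0,1)$. Hence $\xi$ exists almost everywhere.

The variable $X_\tau x$ has the law of $Y_\tau$, where $Y\sim\nu$ and $Y_\tau\sim p_\tau(\cdot,Y)$. By (1) and (3), conditionally on $Y$, the vector $\tau^{-1/2}\exp_Y^{-1}Y_\tau$ converges in law to $\mathcal N(0,2I)$. Since $n(Y)=0$ and $|\nabla n(Y)|=1$, the pair $(Y_\tau,n(Y_\tau)/\sqrt\tau)$ converges in law to $\nu\otimes\mathcal N(0,2)$. This identifies the law of $(T,\xi)$.

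**Part (c).** Take the product of the middle-thirds Cantor measure with Lebesgue measure in the other $d-1$ coordinates. Only the first coordinate moves, so we work on the real line.

Extend the Cantor function by $\Phi(y+1)=\Phi(y)+1$, and let $\Phi_\tau$ be its heat flow. Since $\partial_y\Phi_\tau=\rho$, the quantity $\Phi_\tau(X_\tau x)$ is constant in $\tau$. As $\tau\to\infty$, we have $\Phi_\tau(y)-y\to0$ uniformly. Therefore

$$\Phi_\tau(X_\tau x)=x.$$

If $x$ is not a dyadic rational, $X_\tau x$ converges to the single point $\Phi^{-1}(x)$, which lies in the Cantor set.

An odd multiple $u$ of $2^{-k}$ is the value of $\Phi$ on a gap $(y_0,y_0+l)$ of length $l=3^{-k}$. For $y\ge y_0+10l/9$ we have $\Phi(y)-u\ge2^{-k-2}$. For $y<y_0$ we have $u-\Phi(y)\le1+y_0-y$.

Set $\tau=l^2/(20k)$ and let $U\sim\mathcal N(0,2\tau)$. Then

$$\Phi_\tau(y_0+2l/3)-u\ge2^{-k-2}\,\mathbb P(U\ge4l/9)-Ce^{-20k/9}.$$

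The first term is $\exp(-(\log2+80/81+o(1))k)$. The right side therefore exceeds $8^{-k}$ for large $k$. The symmetric estimate gives $\Phi_\tau(y_0+l/3)<u-8^{-k}$.

Hence, if $x$ is not dyadic and $|x-u|\le8^{-k}$, then $X_\tau x$ lies in the middle third of the gap. It follows that

$$\operatorname{dist}(X_\tau x,Tx)\ge l/3\ge c\sqrt{\tau\log(1/\tau)}.$$

Consider the numbers in $[0,1]$ whose binary expansion, for every $j\ge3$, has a one in position $j!$ and zeros in positions $j!+1,\dots,3\,j!$. Each is nondyadic and satisfies the approximation condition with $k=j!$ for every $j\ge3$. The Hausdorff dimension of this set is the lower density of its unrestricted digit positions, which is $1/3$. Its product with the remaining coordinates has dimension at least $d-2/3$. □
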